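\documentclass[10pt,a4paper,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Pat}{Pat}

\begin{document}
\title{Limit swaps and strong matrix models for tree independences}
\author{Claude}
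\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Collins, Leid and Sakuma obtained monotone independence from Haar-rotated matrices by letting the size of the matrix tend to infinity before the size of a corner. We ask which independences can be reached with more corners and more limits, and whether the matrices have the right spectrum. Our marginals are tracial, are strong limits of matrices, and contain no nonzero compact operator; their units count among the variables. For such marginals, every tree independence of Jekel and Liu is a limit in moments of corner models. For operator norms there is a dichotomy, decided by a combinatorial property of the tree: either suitable corner models converge strongly, or one fixed polynomial has an outlier in every matrix model. The first case is also characterized by the existence of enough tracial weights. For a digraph mixture of free, monotone and Boolean independence, it occurs exactly when the vertices of each strongly connected component share their closed out-neighborhood.
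\end{abstract}

\section{Introduction}

Jekel and Liu \cite{JL} attached a notion of independence to every rooted subtree of the $N$-regular tree. Their family contains freeness, Boolean independence, Muraki's monotone independence \cite{Mur}, and the mixtures of these three described by directed graphs, which were studied by Jekel, Oussi and Wysocza\'nski \cite{JOW}. Several members have random matrix models in the sense of moments. Lenczewski \cite{Len} obtained Boolean, monotone and s-free independence from blocks of unbalanced sizes under partial traces. C\'ebron, Dahlqvist and Gabriel \cite{CDG} and C\'ebron and Gilliers \cite{CG} reached conditional freeness with vector states. Recently, Gilliers and Jekel \cite{GJ} gave tensor models for bigraph independence, a mixture which in general differs from that of \cite{JOW}. For freeness one knows more: by the theorem of Collins and Male \cite{CM}, the norms of polynomials converge as well.

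Collins, Leid and Sakuma \cite{CLS} observed that the model of \cite{CHS} for cyclic monotone independence is also a model for monotone independence. One sums the first $l$ diagonal entries of an $n\times n$ matrix, and the order of the limits in $l$ and $n$ selects the independence. Thus a nontracial independence, together with a tracial companion, comes from nothing more than two dimensions of different magnitude. The purpose of this paper is to determine how far this mechanism goes. We split $\C^n$ into summands of widely separated dimensions, and let each variable act by independent Haar-rotated matrices on prescribed groups of summands. We call this a corner model.

The marginals are tracial $C^*$-probability spaces which are strong limits of matrices, and their units are counted among the variables. We show that every corner model converges to a tree independence, and we find the limit of the norm of every polynomial, with no condition on the rate at which the dimensions separate (Theorem \ref{thm-corner}). If the number of summands is allowed to grow, every tree independence is reached in moments (Corollary \ref{cor-weak}).

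Our main result, Theorem \ref{thm-main}, decides when the norms can be matched too. It assumes in addition that the marginals contain no nonzero compact operator. Self-adjoint variables whose laws have compact support without isolated points satisfy all the assumptions. The answer depends only on whether the tree contains a configuration that we call a trap. If it does not, then corner models converge strongly, and every nonzero projection of the limit algebra has weight one for some tracial weight. If it does, then there is a polynomial which has an outlier in every matrix model, however the model is constructed. For digraphs the criterion can be read off the graph (Corollary \ref{cor-digraph}). For instance, the mixture of free and Boolean independence given by an undirected graph has a strong model only when the graph is a disjoint union of complete graphs. To our knowledge, neither a Haar-rotated model for general trees nor an obstruction of this kind was known.

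Some of the ideas have precedents. Haar-rotated blocks of different sizes appear in the work of Benaych-Georges \cite{BG}, and the outliers that finitely many spikes create in a polynomial were found in \cite{BBC}. The alternative between finite-dimensional approximation and a compressible set is modeled on the theorems of Pimsner \cite{Pim} and of Kerr and Nowak \cite{KN} for crossed products, although we do not use them. The schemes that index our models are a special case of the partially ordered automata of Brzozowski and Fich \cite{BF}.

Section \ref{sec-abstract} defines traps, proves the obstruction, and establishes two norm estimates. Section \ref{sec-model} constructs the corner models, proves the classification, and ends with examples.

\section{Notation and abstract results}\label{sec-abstract}

Fix $N\geq1$. A word $w=i_k\cdots i_1$ in the letters $1,\dots,N$ is read from right to left, so $i_1$ is its \emph{first} letter and $i_k$ its \emph{last} letter. It is \emph{reduced} if neighboring letters differ. For reduced $v,w$, let $v\cdot w$ be obtained from $vw$ by replacing a double letter $ii$ at the junction, if there is one, by $i$. This product is associative.

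A \emph{tree} is a set $T$ of reduced words which contains the empty word $\emptyset$ and is stable under deletion of the last letter. A pair $\{w,iw\}\subset T$ is an \emph{$i$-edge}. Each word lies on at most one $i$-edge. We write $T|_R$ for the set of words of $T$ of length at most $R$.

For each letter $i$, let $(\cA_i,\tau_i)$ be a unital $C^*$-algebra with a faithful tracial state. We assume that it is generated by a finite tuple $x_i$ of self-adjoint elements, one of which is its unit $1_i$. Its GNS space is $L_i=\C\xi_i\oplus\mathring L_i$, where $\xi_i$ is the cyclic vector. A \emph{polynomial} is an element of the free unital $*$-algebra on the entries of $x_1,\dots,x_N$. The unit of this algebra is distinct from the symbols $1_i$. We write $\Tr$ for the trace of a matrix and $\tr$ for the normalized trace. The following hypotheses are used only where stated.
\begin{itemize}
\item[(A)] There are an infinite set $\cN$ of integers and, for each $i$ and $n\in\cN$, a tuple $x_i^{(n)}$ of Hermitian $n\times n$ matrices, with $I_n$ in the place of $1_i$, such that $\tr q(x_i^{(n)})\to\tau_i(q(x_i))$ and $\|q(x_i^{(n)})\|\to\|q(x_i)\|$ for every polynomial $q$ in $x_i$.
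\item[(B)] No $\cA_i\subset B(L_i)$ contains a nonzero compact operator.
\end{itemize}
If $x_i=(1_i,s_i)$, then (A) holds with diagonal matrices, and (B) says that the spectrum of $s_i$ has no isolated point. In general, (B) forces $\dim L_i=\infty$.

\begin{defn}[\cite{JL}]
For a tree $T$, put
\[
H_\emptyset=\C\xi,\qquad H_{i_k\cdots i_1}=\mathring L_{i_k}\otimes\cdots\otimes\mathring L_{i_1},\qquad H(T)=\bigoplus_{w\in T}H_w .
\]
For $a\in\cA_i$, the operator $\lambda_T(a)$ acts as $a\otimes1$ on $H_w\oplus H_{iw}=L_i\otimes H_w$ for every $i$-edge $\{w,iw\}$, and as $0$ on the other summands. We extend $\lambda_T$ unitally to polynomials and denote the closure of its range by $\cC_T$. The functional $\varphi_T(P)=\langle\lambda_T(P)\xi,\xi\rangle$ is the \emph{$T$-independent} joint distribution of $x_1,\dots,x_N$.
\end{defn}

The tree of all reduced words gives freeness, $\{\emptyset,1,\dots,N\}$ gives Boolean independence, and $\{\emptyset,1,2,21\}$ gives monotone independence. The vector $\xi$ is cyclic, because products of centered elements applied to it produce the elementary tensors. We denote by $p_\xi$ the projection onto $\C\xi$.

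\begin{defn}
A \emph{matrix model} for $T$ is a sequence of tuples $X^{(k)}$ of Hermitian matrices and of states $\psi_k$ on the corresponding matrix algebras, both possibly random, such that $\psi_k(P(X^{(k)}))\to\varphi_T(P)$ in probability for every polynomial $P$. It is \emph{strong} if moreover $\|P(X^{(k)})\|\to\|\lambda_T(P)\|$ in probability for every $P$.
\end{defn}

Any state satisfies $\psi(z^*y^*yz)\leq\|y\|^2\psi(z^*z)$. Since $\xi$ is cyclic, convergence of moments therefore implies
\begin{equation}\label{eq-lower}
\|P(X^{(k)})\|\geq\|\lambda_T(P)\|-o(1)
\end{equation}
in probability. Matrix models always exist, as one sees by compressing $\lambda_T$ to finite-dimensional subspaces. The issue is the reverse of \eqref{eq-lower}.

The following example shows what can go wrong. Let $T$ consist of $\emptyset$ and the walks on the directed triangle $1\to2\to3\to1$, so that each pair $(\cA_i,\cA_{i+1})$ is monotonically independent. Put $p_i=\lambda_T(1_i)$, with indices modulo $3$. Then $p_1p_2p_3=p_\xi$, and $1-p_{i-1}$ projects onto the words with last letter $i$. Let $a_i$ be a polynomial in $x_i$ with $\tau_i(a_i)=0$ and $\tau_i(a_i^*a_i)=1$, and consider the polynomial $Q$ given by
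\[
\lambda_T(Q)=\lambda_T(a_1)\,p_1p_2p_3+\sum_{i=1}^3\lambda_T(a_{i+1})(1-p_{i-1}).
\]
This operator is an isometry whose range is orthogonal to $\xi$. Hence $\lambda_T(1-Q^*Q)=0$ and $\varphi_T(QQ^*)=0$. In a matrix model the least eigenvalue of $QQ^*$ must tend to $0$, and $Q^*Q$ has the same eigenvalues. So $1-Q^*Q$ vanishes in the limit, yet has an eigenvalue tending to $1$.

The example works because one can move forward forever while the view ahead changes at every step. The next definition makes this precise.

\begin{defn}
The \emph{residual} of $T$ at $w\in T$ is the tree $T/w=\{v: v\cdot w\in T\}$. For $R\geq1$, the \emph{pattern} of $w$ is $[w]_R=(T/w)|_R$, and $\Pat_R(T)$ is the finite set of these patterns. A \emph{trap} is a nonempty set $\cY\subset\Pat_R(T)$, for some $R$, with the following property: whenever $w\in T$ and $[w]_R\in\cY$, there is a letter $i$ such that
\[
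i\cdot w\in T\quad\text{and}\quad[i\cdot w]_R\in\cY\setminus\{[w]_R\}.
\]
\end{defn}

By associativity, $(T/w)/v=T/(v\cdot w)$. In particular $(T/i)/i=T/i$.

\begin{thm}\label{thm-trap}
Suppose that $\dim L_i\geq3$ for all $i$, and that $T$ has a trap.
\begin{enumerate}[\rm(1)]
\item There are a nonzero projection $E\in\cC_T$ and $V_1,V_2\in E\cC_TE$ with $V_r^*V_s=\delta_{rs}E$.
\item For every $\ep>0$ there is a self-adjoint polynomial $P$ with $\|\lambda_T(P)\|\leq\ep$ such that, in every matrix model for $T$, the matrix $P(X^{(k)})$ has an eigenvalue in $[1-\ep,1]$ with probability tending to one.
\end{enumerate}
\end{thm}

The point is that the algebra can recognize patterns.

\begin{lem}\label{lem-pattern}
If $\dim L_i\geq3$ for all $i$, then for every $t\in\Pat_R(T)$ the projection onto $\bigoplus_{[w]_R=t}H_w$ belongs to $\cC_T$.
\end{lem}

\begin{proof}
Fix $i$ and let $p$ be the projection onto $\C\xi_i$. Let $\cD\subset B(L_i)^4$ be the $C^*$-algebra generated by $q=(0,p,1-p,1)$ and the elements $(a,a,a,a)$, $a\in\cA_i$. We claim that $(0,0,1,1)\in\cD$.

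Let $\cJ_1$ and $\cJ_2$ be the ideals of elements whose first two, respectively last two, coordinates vanish. It suffices to prove $\cJ_1+\cJ_2=\cD$. Otherwise some irreducible representation $\rho$ annihilates both. As $\xi_i$ is cyclic, the ideal generated by $q$ in $\cD/\cJ_1$ is the algebra of compact operators on $L_i$. So either $\rho(q)=0$, or $\rho(q)$ has rank one and $\dim\rho=\dim L_i$. Using $\cD/\cJ_2$ we get the same alternative for $1-q$. It follows that $\dim\rho\leq2<\dim L_i$, and then $\rho(q)=\rho(1-q)=0$. This contradiction proves the claim.

For a reduced word $v$, let $E_v$ project onto the sum of the $H_w$ with $v\cdot w\in T$. We show by induction on the length that $E_v\in\cC_T$, starting from $E_\emptyset=1$. Let $vi$ be reduced. On the space $L_i\otimes H_w$ of an $i$-edge, $E_v$ acts as one of the four coordinates of $q$, tensored with $1$. Selecting that coordinate on each $i$-edge defines a $*$-homomorphism $\cD\to B(H(T))$. It sends the generators to $\lambda_T(a)$ and $E_v\lambda_T(1_i)$, so its range lies in $\cC_T$. The image of $(0,0,1,1)$ projects onto those $i$-edges $\{w,iw\}$ for which $v\cdot iw\in T$. This is $E_{vi}$, since $i\cdot w=i\cdot iw=iw$ on an $i$-edge, while $i\cdot u\notin T$ if $u$ lies on no $i$-edge.

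The required projection is the product of the $E_v$ over $v\in t$ and of the $1-E_v$ over the other reduced words of length at most $R$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-trap}]
Let $\cY\subset\Pat_R(T)$ be a trap. If $[w]_R\in\cY$, let $i(w)$ be the least letter provided by the definition. It is determined by $[w]_{R+1}$. By Lemma \ref{lem-pattern}, the projection $E^{(i)}$ onto the words with $[w]_R\in\cY$ and $i(w)=i$ lies in $\cC_T$. Choose $a_{i,1},a_{i,2}\in\cA_i$ so that $\xi_i,a_{i,1}\xi_i,a_{i,2}\xi_i$ are orthonormal, and put
\[
E=\sum_iE^{(i)},\qquad V_r=\sum_i\lambda_T(a_{i,r})E^{(i)}.
\]
If $i(w)=i$, then $i\cdot w\neq w$, so $\{w,iw\}$ is an edge. For $\zeta\in H_w$ we get $V_r\zeta=a_{i,r}\xi_i\otimes\zeta\in H_{iw}$. The words $i(w)w$ are distinct and their patterns belong to $\cY$. This proves (1).

The operator $V_1+1-E$ is a nonunitary isometry. Given $\delta>0$, choose a polynomial $Q$ with $\lambda_T(Q)$ within $\delta$ of it. By cyclicity there is a polynomial $Z$ with $\varphi_T(Z^*Z)=1$ and $\varphi_T(Z^*QQ^*Z)\leq4\delta^2$. In a matrix model, the least eigenvalue of $QQ^*$, hence of $Q^*Q$, is then at most $4\delta^2+o(1)$ in probability. Since $\|\lambda_T(1-Q^*Q)\|\leq2\delta+\delta^2$, the polynomial $P=1-Q^*Q$ proves (2) for small $\delta$.
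\end{proof}

For the converse we need two estimates. Let $i\in T$ be a one-letter word, and let $C$ be the tree of those $v$ for which $vi$ is a reduced word of $T$. Then $T/i=C\sqcup Ci$, and therefore
\begin{equation}\label{eq-split}
H(T/i)=H(C)\otimes L_i,\qquad
\lambda_{T/i}(a)=\lambda_C(a)\otimes1+\delta_{ij}\,p_\xi\otimes a\quad(a\in\cA_j).
\end{equation}

\begin{lem}\label{lem-residual}
Under {\rm(B)}, $\|\lambda_{T/w}(P)\|\leq\|\lambda_T(P)\|$ for every $w\in T$ and every polynomial $P$.
\end{lem}

\begin{proof}
By iteration we may take $w=i$. Voiculescu's theorem \cite{V76} implies that the identity representation of a separable unital $C^*$-algebra of operators with no nonzero compact element is approximately unitarily equivalent to its infinite multiple. So for $\ep>0$ there is a unitary $L_i^{\oplus\infty}\to L_i$ intertwining the entries of $x_i$ up to $\ep$. Its restriction to a distant summand is an isometry $V$ of $L_i$ with $\|V^*\xi_i\|\leq\ep$, which commutes with these entries up to $\ep$.

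Let $W$ be $V$ followed by the projection onto $\mathring L_i$, so that $\|W-V\|\leq\ep$. The contraction
\[
J=1\otimes W:\ H(T/i)\longrightarrow H(C)\otimes\mathring L_i\subset H(T)
\]
is bounded below by $1-\ep$. By \eqref{eq-split}, $\lambda_T(a)J-J\lambda_{T/i}(a)$ vanishes for $a\in\cA_j$ with $j\neq i$, and has norm $\|aW-Wa\|$ for $a\in\cA_i$. Hence $(1-\ep)\|\lambda_{T/i}(P)\|\leq\|\lambda_T(P)\|+O(\ep)$.
\end{proof}

The second estimate is a form of operator norm localization; compare \cite{CTWY}.

\begin{lem}\label{lem-local}
For every polynomial $P$ and $\ep>0$ there is an $R$ such that, for all trees with $\Pat_R(T')\subset\Pat_R(T)$,
\[
\|\lambda_{T'}(P)\|\leq\sup_{w\in T}\|\lambda_{T/w}(P)\|+\ep .
\]
\end{lem}

\begin{proof}
Let $d=\deg P$ and $y=\lambda_{T'}(P)$. We have $\|y\|\leq M$ for some $M$ independent of the tree. Let $q_k$ project onto the words of length $k$, with $q_k=0$ for $k<0$. Then $y=\sum_{|s|\leq d}y_s$, where $y_s=\sum_kq_{k+s}yq_k$ has norm at most $M$. For $\ell>d$ put $\Pi_k=q_k+\dots+q_{k+\ell-1}$. We have
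\[
\frac1\ell\sum_{k\in\mathbb Z}\Pi_ky\Pi_k=\sum_{|s|\leq d}\Big(1-\frac{|s|}\ell\Big)y_s .
\]
The left side is an average of $\ell$ block diagonal operators. Thus $\|y\|\leq\sup_k\|\Pi_ky\Pi_k\|+d(d+1)M/\ell$. Choose $\ell$ so that the last term is at most $\ep$, and put $R=\ell+2d$.

For $k\leq d$, the compression $\Pi_ky\Pi_k$ depends only on $T'|_R$. For $k>d$, write the words in the range of $\Pi_k$ as $viu$, where $iu$ has length $k-d$ and $d\leq|v|<d+\ell$. A monomial of degree at most $d$, applied to $H_{viu}$, uses only edges between descendants of $iu$. These descendants form the same labeled tree as the descendants of $i$ in $T'/u$. So $\Pi_ky\Pi_k$ is a direct sum, over $iu$, of operators $z\otimes1_{H_u}$, where $z$ is a compression of $\lambda_{T'/u}(P)$ that depends only on $(T'/u)|_R$. In both cases the relevant pattern is also a pattern of $T$, so the same compression occurs in some $\lambda_{T/w}(P)$.
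\end{proof}

\section{Matrix models}\label{sec-model}

Hypothesis (A) is in force throughout this section.

\subsection{Setup}

A \emph{scheme} on $\{1,\dots,m\}$ assigns to each letter $i$ a family of disjoint nonempty subsets, called $i$-blocks. Let $\sigma_i\alpha$ be the largest element of the $i$-block containing $\alpha$; it is undefined if there is no such block. Then
\begin{equation}\label{eq-scheme}
\sigma_i\alpha\geq\alpha\quad\text{and}\quad\sigma_i\sigma_i\alpha=\sigma_i\alpha\qquad\text{whenever $\sigma_i\alpha$ is defined.}
\end{equation}
Conversely, partial maps satisfying \eqref{eq-scheme} come from the scheme formed by their fibers. For $w=i_k\cdots i_1$ put $\sigma_w=\sigma_{i_k}\cdots\sigma_{i_1}$, and define the tree
\[
T_\alpha=\{w\text{ reduced}:\sigma_w\alpha\text{ is defined}\}.
\]
Since $\sigma_{v\cdot w}=\sigma_v\sigma_w$, we have $T_\alpha/w=T_{\sigma_w\alpha}$.

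Given $n_1,\dots,n_m\in\cN$, let $e_1,\dots,e_m$ be the coordinate projections of $\C^n=\C^{n_1}\oplus\dots\oplus\C^{n_m}$. For each letter $i$ and each $i$-block $B$, let $U_{i,B}$ be a Haar unitary on $\bigoplus_{\alpha\in B}\C^{n_\alpha}$, all of them independent. Operators on a subspace are extended by zero. The \emph{corner model} of the scheme is
\begin{equation}\label{eq-model}
X_i=\sum_{B\text{ an $i$-block}}U_{i,B}\Big(\bigoplus_{\alpha\in B}x_i^{(n_\alpha)}\Big)U_{i,B}^*,\qquad
\psi(y)=\frac1{n_1}\Tr(e_1y).
\end{equation}
The state $\psi$ is the partial trace $\eta_l$ of \cite{CLS}, normalized and taken at $l=n_1$.

We use two probabilistic facts. The first is known, and we recall how it follows from the literature.

\begin{lem}\label{lem-free}
Let $S$ be a set of letters and let $V_i$, $i\in S$, be independent Haar unitaries of size $n\in\cN$. As $n\to\infty$, the normalized trace and the norm of each polynomial in $(V_ix_i^{(n)}V_i^*)_{i\in S}$ converge in probability to their values in the reduced free product of the $(\cA_i,\tau_i)$, $i\in S$.
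\end{lem}

\begin{proof}
The traces converge by asymptotic freeness \cite{V98}, which also gives the lower bound for norms. Let $q$ be a self-adjoint polynomial and $q_n$ its value at the random matrices. Let $\tilde q_n$ be its value when the $V_i$ are replaced by free Haar unitaries that are free from $M_n(\C)$. Parraud \cite[Theorem 1.1]{Par} proves that
\[
|\mathbb E\tr f(q_n)-\tau(f(\tilde q_n))|=O(n^{-2}\log^2n)
\]
for every $f$ with finite $C^6$ norm, where $\tau$ is the free product trace. Skoufranis \cite{Sko} proves that free copies of strongly convergent tuples converge strongly to free copies of their limits; see also \cite{Pis}. Thus $\|\tilde q_n\|$ tends to the norm $c$ of $q$ in the reduced free product. Take a smooth $f\geq0$ which vanishes near $[-c,c]$ and equals $1$ outside $[-c-\ep,c+\ep]$. Then $\mathbb P(\|q_n\|>c+\ep)\leq\mathbb E\Tr f(q_n)\to0$. For general $q$, apply this to $q^*q$.
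\end{proof}

\begin{lem}\label{lem-frame}
Let $Y:\C^r\to\C^n$ be a uniformly distributed isometry, and let $M\in M_n(\C)$ be independent of $Y$ and uniformly bounded. If $r/n\to0$, then $\|Y^*MY-\tr(M)I_r\|\to0$ in probability.
\end{lem}

\begin{proof}
We may assume that $M$ is a deterministic Hermitian contraction. The function $y\mapsto\langle My,y\rangle$ on the unit sphere is $2$-Lipschitz with mean $\tr M$. By L\'evy's inequality, it deviates from its mean by more than $\ep/2$ with probability at most $Ce^{-c\ep^2n}$. The norm of a Hermitian $r\times r$ matrix is at most twice the maximum modulus of its quadratic form on a $1/4$-net of the sphere. There is such a net with at most $9^{2r}$ points, so a union bound finishes the proof.
\end{proof}

\subsection{Strong convergence of corner models}

In this subsection, polynomials may also contain symbols $e_1,\dots,e_m$, and $P(X)$ denotes the value at \eqref{eq-model} and the coordinate projections. We extend $\lambda_{T_\alpha}$ to a representation $\Lambda_\alpha$ by letting $e_\beta$ project onto the sum of the $H_w$ with $\sigma_w\alpha=\beta$. Put $\varphi_\alpha(P)=\langle\Lambda_\alpha(P)\xi,\xi\rangle$.

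\begin{thm}\label{thm-corner}
Assume {\rm(A)} and fix a scheme. Let the sizes vary in $\cN$ so that $n_1\to\infty$ and $n_\alpha/n_{\alpha+1}\to0$ for all $\alpha<m$. Then, for every polynomial $P$ and every $\alpha$,
\[
\frac1{n_\alpha}\Tr\big(e_\alpha P(X)\big)\to\varphi_\alpha(P)
\qquad\text{and}\qquad
\|P(X)\|\to\max_{\beta}\|\Lambda_\beta(P)\|
\]
in probability.
\end{thm}

\begin{rem}
As no rate is imposed, the probability of a given deviation also tends to zero under the iterated upper limit in which $n_m\to\infty$ first and $n_1\to\infty$ last. Swapping limits amounts to reordering the indices while keeping the blocks.
\end{rem}

\begin{proof}
We use induction on $m$. The case $m=1$ is Lemma \ref{lem-free}.

Let $S$ be the set of letters $i$ that have a block $B_i$ containing $m$. Then $T_m$ consists of all reduced words in $S$, and $F=H(T_m)$ is the GNS space of the reduced free product. Deleting the index $m$ and the blocks $B_i$ gives a scheme on $\{1,\dots,m-1\}$, whose objects we mark with a prime. Its model $X'$ lives on the range of $e'=1-e_m$, which has dimension $o(n_m)$. For $i\in S$ put
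\[
g_i=\sum_{\alpha\in B_i\setminus\{m\}}e_\alpha,\qquad
D_i=\bigoplus_{\alpha\in B_i\setminus\{m\}}x_i^{(n_\alpha)},\qquad U_i=U_{i,B_i}.
\]
Then $X_i=X_i'+U_i(D_i\oplus x_i^{(n_m)})U_i^*$ for $i\in S$, and $X_i=X_i'$ otherwise.

\medskip
\emph{Step 1: reduction to Haar unitaries on a common space.}
We use a block form of the factorization of Haar measure by reflections; see \cite{DS}. Put
\[
Y_i=U_ig_i,\qquad\Delta_i=Y_i-g_i,\qquad K_i=g_i-Y_i^*g_i,\qquad\Theta_i=1-\Delta_iK_i^{-1}\Delta_i^*.
\]
The inverse is taken on the range of $g_i$. It exists almost surely once $\rank g_i\leq n_m$, because then $\|g_iY_i\|<1$. The identities $\Delta_i^*\Delta_i=K_i+K_i^*$ and $\Delta_i^*g_i=-K_i$ show that $\Theta_i$ is unitary and that $\Theta_ig_i=Y_i$. Also, $\Theta_i$ commutes with $g_i+e_m$. Hence $U_i=\Theta_i(g_i+V_i)$ for a unitary $V_i$ of $\C^{n_m}$.

For a fixed unitary $V$ of $\C^{n_m}$, replacing $U_i$ by $U_i(g_i+V)$ preserves its law, fixes $Y_i$, and changes $V_i$ to $V_iV$. So $V_i$ is Haar distributed and independent of $Y_i$. Put $Z_i=V_ix_i^{(n_m)}V_i^*$ for $i\in S$ and $Z_i=0$ otherwise. Then
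\begin{equation}\label{eq-reflect}
X_i=X_i'+\Theta_i(D_i+Z_i)\Theta_i^*\qquad(i\in S).
\end{equation}
For a polynomial $q$ in $x_1,\dots,x_N$, evaluate $q(Z)$ on $\C^{n_m}$. The following limits hold in probability:
\begin{equation}\label{eq-limits}
\begin{gathered}
\tr q(Z)\to\varphi_m(q),\qquad\|q(Z)\|\to\|\Lambda_m(q)\|,\\
\|g_iY_i\|\to0,\qquad\|Y_i^*q(Z)Y_j-\delta_{ij}\varphi_m(q)g_i\|\to0.
\end{gathered}
\end{equation}
The first line is Lemma \ref{lem-free}. The second follows from Lemma \ref{lem-frame} for $Y_i$, applied to $M=g_i$, to $M=q(Z)$, and, when $j\neq i$, to $M=q(Z)Y_jY_j^*q(Z)^*$. The first and last of these matrices have rank $o(n_m)$.

Every subsequence has a further subsequence along which \eqref{eq-limits} and the induction hypothesis hold almost surely, for all polynomials with rational coefficients and hence for all polynomials. It is enough to prove the conclusion along such a subsequence, for a fixed outcome at which these limits hold.

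\medskip
\emph{Step 2: decomposition of the limit.}
Let $\cQ$ be the $C^*$-algebra of bounded sequences of matrices modulo those tending to zero. Its norm is the upper limit of the matrix norms. Represent $\cQ$ faithfully and unitally on a Hilbert space $\cH$, keep the same letters for the classes of our sequences, and put $\cH'=e'\cH$.

By \eqref{eq-limits}, the $Z_i$ define a representation of $\cC_{T_m}$ on $e_m\cH$. By (A), the assignment $x_i\mapsto D_i$ defines a representation of $\cA_i$ on $g_i\cH'$. Moreover, the maps $\Lambda_m(q)\xi\otimes\zeta\mapsto q(Z)Y_i\zeta$ are isometries from $F\otimes g_i\cH'$ into $e_m\cH$, with orthogonal ranges for different $i$. We therefore have
\[
\cH=\cH'\oplus\bigoplus_{i\in S}(F\otimes g_i\cH')\oplus\cK,
\]
where $Z_j$ acts as $\Lambda_m(x_j)\otimes1$ on the middle summands and preserves $\cK$. In $\cQ$ we have $g_iY_i=0$, so $\Theta_i=1-\Delta_i\Delta_i^*$. This operator exchanges $\zeta\in g_i\cH'$ with the vector $Y_i\zeta=\xi\otimes\zeta$ of the $i$-th middle summand, and fixes everything orthogonal to these vectors.

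Let $F_i\subset F$ be the sum of the $H_w$ with first letter $i$. The only edge of $T_m$ between $F_i$ and $F_i^\perp$ is the $i$-edge $\{\emptyset,i\}$. In the $i$-th middle summand, conjugation by $\Theta_i$ detaches this edge from $\xi\otimes g_i\cH'$ and attaches it to $g_i\cH'\subset\cH'$. It also moves $D_i$ to $\xi\otimes g_i\cH'$. By \eqref{eq-reflect}, the spaces
\[
\cK,\qquad\cK_i=F_i^\perp\otimes g_i\cH'\quad(i\in S),\qquad
\cG=\cH'\oplus\bigoplus_{i\in S}F_i\otimes g_i\cH'
\]
are thus invariant under all the $X_j$ and $e_\alpha$. Their direct sum is $\cH$.

\medskip
\emph{Step 3: the upper bound.}
On $\cK$ we have $X_j=Z_j$ and $e_m=1$, so $P(X)$ has norm at most $\|\Lambda_m(P)\|$ there.

On $\cK_i$ we again have $e_m=1$. Apply \eqref{eq-split} to $T_m=T_m/i$. The corresponding tree $C$ satisfies $H(C)=F_i^\perp$, and
\[
X_j|_{\cK_i}=\lambda_C(x_j)\otimes1+\delta_{ij}\,p_\xi\otimes D_i .
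\]
This is the image of $\Lambda_m(x_j)\in B(H(C))\otimes_{\min}\cA_i$ under the $*$-homomorphism induced by $x_i\mapsto D_i$. So the norm on $\cK_i$ is also at most $\|\Lambda_m(P)\|$.

Finally, identify $\cH'$ with $\xi\otimes\cH'$. Then $\cG$ is the range of the projection $p_\xi\otimes1+\sum_if_i\otimes g_i$ on $F\otimes\cH'$, where $f_i$ projects onto $F_i$. Let $T^i$ consist of $\emptyset$ and the words of $T_m$ with first letter $i$, so that $H(T^i)=\C\xi\oplus F_i$. On $\cG$ we have
\begin{equation}\label{eq-graft}
X_j=p_\xi\otimes X_j'+\sum_{i\in S}\lambda_{T^i}(x_j)\otimes g_i,\qquad
e_\alpha=p_\xi\otimes e_\alpha\ \ (\alpha<m),\qquad
e_m=\sum_{i\in S}f_i\otimes g_i .
\end{equation}
Expanding $P$, with its unit written as $\sum_\alpha e_\alpha$, gives finitely many $y_s\in B(F)$ and polynomials $P_s$ for the smaller scheme such that
\begin{equation}\label{eq-expand}
P(X)|_{\cG}=\sum_sy_s\otimes P_s(X').
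\end{equation}

For $\alpha<m$, the tree $T_\alpha$ is obtained from $T_\alpha'$ by attaching a copy of $T^i$ at $w$, for each $i\in S$ and each $w\in T'_\alpha$ with $\sigma_w\alpha\in B_i$. Consequently \eqref{eq-graft}, with $\Lambda_\alpha'$ in place of the representation on $\cH'$, describes $\Lambda_\alpha$. The same expansion gives
\begin{equation}\label{eq-expand2}
\Lambda_\alpha(P)=\sum_sy_s\otimes\Lambda_\alpha'(P_s).
\end{equation}
By induction, the assignment $\bigoplus_{\alpha<m}\Lambda_\alpha'(q)\mapsto q(X')\in B(\cH')$ extends to a $*$-homomorphism of $C^*$-algebras. Tensoring it with the identity of $B(F)$ bounds the norm of \eqref{eq-expand} by $\max_{\alpha<m}\|\Lambda_\alpha(P)\|$. Altogether,
\[
\limsup\|P(X)\|\leq\max_\beta\|\Lambda_\beta(P)\|.
\]

\medskip
\emph{Step 4: moments and the lower bound.}
Compressing \eqref{eq-expand} to $\cH'$ shows that the matrices $e'P(X)e'$ and $\sum_s\langle y_s\xi,\xi\rangle P_s(X')$ differ by $o(1)$ in norm. For $\alpha<m$, induction and \eqref{eq-expand2} now give
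\[
\frac1{n_\alpha}\Tr\big(e_\alpha P(X)\big)\to\sum_s\langle y_s\xi,\xi\rangle\varphi_\alpha'(P_s)=\varphi_\alpha(P).
\]
For $\alpha=m$ the claim follows from \eqref{eq-limits}, because $e'$ and the entries of $X_i-Z_i$ have rank $o(n_m)$. The lower bound for the norm follows from the moments, as in \eqref{eq-lower}.
\end{proof}

\subsection{The independences reached by limit swaps}

We now let the scheme vary along the sequence. We will use the following diagonal choice. Enumerate the polynomials with rational coefficients. Given a scheme for each $R$, choose its sizes so that, with probability at least $1-1/R$, the quantities of Theorem \ref{thm-corner} are within $1/R$ of their limits for the first $R$ polynomials. The matrices are uniformly bounded, so the errors then tend to zero in probability for every polynomial.

\begin{cor}\label{cor-weak}
Under {\rm(A)}, every tree has a matrix model consisting of corner models.
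\end{cor}

\begin{proof}
Number the words of $T|_R$ in order of nondecreasing length, and take the $i$-edges as $i$-blocks. This scheme has $T_1=T|_R$. Since $\varphi_T(P)$ depends only on $T|_{\deg P}$, the diagonal choice gives the result.
\end{proof}

As in \cite{CHS,CLS}, a \emph{tracial weight} is a Hermitian linear functional $\omega$ on a $*$-subalgebra such that $\omega(z^*z)\geq0$ and $\omega(yz)=\omega(zy)$ for all $y,z$ in that subalgebra.

\begin{thm}\label{thm-main}
Assume {\rm(A)} and {\rm(B)}. For a tree $T$, the following are equivalent.
\begin{enumerate}[\rm(a)]
\item $T$ has no trap.
\item $T$ has a strong matrix model consisting of corner models.
\item $T$ has a strong matrix model.
\item For every nonzero projection $p\in\cC_T$, the algebraic ideal generated by $p$ carries a tracial weight with $\omega(p)=1$.
\item Every isometry in $\cC_T$ is unitary.
\end{enumerate}
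If these conditions fail, every matrix model for $T$ has the outliers described in Theorem \ref{thm-trap}.
\end{thm}

\begin{proof}
(a)$\Rightarrow$(b). Fix $R\geq1$. We construct a scheme whose trees have the same patterns of depth $R$ as $T$.

Put $m=|\Pat_R(T)|+1$ and $\cY_m=\Pat_R(T)$. For $\alpha=m,\dots,2$ in turn, the nonempty set $\cY_\alpha$ is not a trap. So there is a $w_\alpha\in T$ with $t_\alpha:=[w_\alpha]_R\in\cY_\alpha$ such that no $[i\cdot w_\alpha]_R$ lies in $\cY_{\alpha-1}:=\cY_\alpha\setminus\{t_\alpha\}$. This lists the patterns as $t_2,\dots,t_m$, in such a way that
\[
[i\cdot w_\alpha]_R=t_{\beta(i,\alpha)}\quad\text{with }\beta(i,\alpha)\geq\alpha,\qquad\text{for every letter }i\in t_\alpha .
\]
For $\alpha\geq2$, leave $\sigma_i\alpha$ undefined if $i\notin t_\alpha$. Otherwise set
\[
\sigma_i\alpha=\begin{cases}\alpha&\text{if }(t_\alpha/i)|_{R-1}=t_\alpha|_{R-1},\\ \beta(i,\alpha)&\text{if not.}\end{cases}
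\]
Any tree $T'$ containing $i$ satisfies $((T'|_R)/i)|_{R-1}=(T'/i)|_{R-1}$. Taking $T'=T/w_\alpha$, we get in both cases
\begin{equation}\label{eq-consistent}
t_{\sigma_i\alpha}|_{R-1}=(t_\alpha/i)|_{R-1}.
\end{equation}
Taking $T'=T/(i\cdot w_\alpha)$, which satisfies $T'/i=T'$, we see that $\sigma_i$ fixes $\beta(i,\alpha)$. Finally, put $\sigma_i1=\sigma_i\gamma$, where $t_\gamma=T|_R$. Then \eqref{eq-scheme} holds, so we have a scheme, and $T_1=T_\gamma$.

We claim that $T_\alpha|_R=t_\alpha$ for $\alpha\geq2$. A reduced word $vi$ of length at most $R$ belongs to $T_\alpha$ exactly when $i\in t_\alpha$ and $v\in T_{\sigma_i\alpha}$. By induction on the length, the last condition means $v\in t_{\sigma_i\alpha}$. By \eqref{eq-consistent} it means $vi\in t_\alpha$, as claimed.

Thus $T_1|_R=T|_R$. Every residual of $T_\alpha$ is some $T_\beta$, so $\Pat_R(T_\alpha)\subset\Pat_R(T)$ for all $\alpha$, and the same holds at smaller depths. Lemmas \ref{lem-local} and \ref{lem-residual} give
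\[
\limsup_{R\to\infty}\ \max_\alpha\|\lambda_{T_\alpha}(P)\|\leq\|\lambda_T(P)\|.
\]
The diagonal choice of sizes yields a matrix model for $T$ satisfying the upper bound on norms. By \eqref{eq-lower} it is strong.

(b)$\Rightarrow$(c) is trivial.

(c)$\Rightarrow$(d) and (e). Pass to an almost surely convergent subsequence and fix an outcome. This embeds $\cC_T$ unitally in the algebra of bounded matrix sequences modulo null sequences. Square matrices satisfy $\|1-v^*v\|=\|1-vv^*\|$, which gives (e).

For (d), lift $p$ to projections $p_k$. Choose a free ultrafilter $\mathcal U$ containing the infinite set $\{k:p_k\neq0\}$. Every $z$ in the algebraic ideal generated by $p$ has a bounded lift with $\rank z_k=O(\Tr p_k)$. Put
\[
\omega(z)=\lim_{k\to\mathcal U}\frac{\Tr z_k}{\Tr p_k}.
\]
Since $|\Tr y|\leq\|y\|\rank y$, this limit is finite and is the same for all such lifts. It is a tracial weight with $\omega(p)=1$.

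(d) or (e) $\Rightarrow$ (a). Suppose that there is a trap, and take $E,V_1,V_2$ from Theorem \ref{thm-trap}. The isometry $V_1+1-E$ violates (e). A tracial weight with $\omega(E)=1$ would take the value $-1$ on the projection $E-V_1V_1^*-V_2V_2^*$, so (d) fails as well.
\end{proof}

We can also say when a fixed finite number of limits suffices. The \emph{residual graph} of $T$ has the residuals of $T$ as vertices, with an arrow $T'\to T'/i$ whenever $i\in T'$ and $T'/i\neq T'$.

\begin{cor}\label{cor-finite}
A tree equals $T_1$ for some scheme if and only if its residual graph is finite and has no directed cycle. Under {\rm(A)} and {\rm(B)}, a tree with finitely many residuals has a strong matrix model if and only if its residual graph has no directed cycle, and a single scheme then provides one.
\end{cor}

\begin{proof}
The residuals of $T_1$ are among $T_1,\dots,T_m$. Following an arrow from $T_\alpha$ leads to $T_{\sigma_i\alpha}$ with $\sigma_i\alpha>\alpha$. So there is no infinite path, and hence no cycle.

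Conversely, if the graph is finite and acyclic, number the residuals so that the arrows increase. All residuals can be reached from $T$, so $T$ comes first. The maps $T'\mapsto T'/i$ satisfy \eqref{eq-scheme}, and the trees of this scheme are the residuals themselves. By Theorem \ref{thm-corner} and Lemma \ref{lem-residual}, its corner models are a strong model for $T$.

If the graph is finite and has a cycle, choose $R$ so that distinct residuals have distinct patterns. The patterns on the cycle form a trap.
\end{proof}

Let $G$ be a directed graph without loops on $\{1,\dots,N\}$. The $G$-independence of \cite{JL,JOW} is given by the tree consisting of $\emptyset$ and the words $i_k\cdots i_1$ with $i_1\to\dots\to i_k$. Write $O(i)=\{i\}\cup\{j:i\to j\}$ for the closed out-neighborhood of $i$.

\begin{cor}\label{cor-digraph}
Under {\rm(A)} and {\rm(B)}, $G$-independence has a strong matrix model if and only if $O(i)=O(j)$ whenever $i$ and $j$ lie in the same strongly connected component of $G$.
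\end{cor}

\begin{proof}
For a set $W$ of vertices, let $T(W)$ consist of $\emptyset$ and the walks starting in $W$. This tree determines $W$, and $T(W)/i=T(O(i))$ for $i\in W$. So the residual graph is finite. A closed walk in $G$ along which $O$ is not constant yields a cycle in the residual graph. Conversely, going around a cycle of residuals yields an infinite walk in $G$ along which $O$ changes at each step. This walk eventually stays in one strongly connected component. Now apply Corollary \ref{cor-finite}.
\end{proof}

\subsection{Examples}

\emph{Four independences from one pair of matrices.} Take four summands $o,a,b,c$, of which $o$ is the smallest. Let $\{o,a,c\}$ be the only $1$-block and $\{o,b,c\}$ the only $2$-block. By Theorem \ref{thm-corner}, the limit of the moments under $\psi$ depends on the order of the other three sizes as follows.
\begin{center}
\begin{tabular}{|l|l|l|}
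\hline
order of the sizes&$T_o$&independence\\ \hline
$n_c$ largest&all reduced words&free\\
$n_c$ smallest&$\{\emptyset,1,2\}$&Boolean\\
$n_a\ll n_c\ll n_b$&$\{\emptyset,1,2,21\}$&monotone\\
$n_b\ll n_c\ll n_a$&$\{\emptyset,1,2,12\}$&anti-monotone\\ \hline
\end{tabular}
\end{center}

In the remaining examples we also assume (B).

\emph{Digraphs.} Every acyclic digraph has a strong model, and in particular every partial order does. A tournament has one only if it is transitive. An undirected graph has one exactly when its components are complete. Thus already the path with three vertices, which mixes only free and Boolean independence, forces outliers.

\emph{Two algebras.} A trap produces an infinite ray in $T$ along which the residual changes at every step from some point on. If $N=2$, every nonempty word on an infinite ray has the full tree as its residual. So all tree independences of two algebras have strong models, and the obstruction begins with three.

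\emph{Rays.} Let $c_1,c_2,\dots$ be letters with $c_k\neq c_{k+1}$, and let $T$ consist of the words $w_k=c_k\cdots c_1$, $k\geq0$. For $k\geq1$, the residual $T/w_k$ consists of two rays, which spell $c_k,c_{k+1},\dots$ and $c_{k+1},c_{k+2},\dots$. Hence $[w_k]_R=[w_{k+1}]_R$ exactly when $c_k,\dots,c_{k+R+1}$ involve only two letters.

If such two-letter stretches have bounded length, then $\{[w_k]_R:k\geq1\}$ is a trap for large $R$. Conversely, a trap forces $[w_k]_R\neq[w_{k+1}]_R$ for all large $k$. So $T$ has a strong model if and only if the sequence contains arbitrarily long two-letter stretches. This gives uncountably many trees on each side of the dichotomy.

\subsection{Tracial weights and concluding remarks}

Each scale of a scheme carries a tracial weight. Theorem \ref{thm-corner} and cyclicity of the trace give, for $\beta\leq\alpha$,
\[
\frac1{n_\alpha}\Tr\big(P(X)e_\beta Q(X)\big)\to\delta_{\alpha\beta}\,\varphi_\alpha(QP).
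\]
So $\Tr/n_\alpha$ converges on the ideal generated by $e_1,\dots,e_\alpha$. Consider the scheme with $1$-block $\{1\}$ and $2$-block $\{1,2\}$, and a word $b_0a_1b_1\cdots a_kb_k$ with $a_r$ a polynomial in $x_1$ and $b_r$ a polynomial in $x_2$. The state $\varphi_1$ and the weight at scale $1$ take the values
\[
\tau_1(a_1\cdots a_k)\,\tau_2(b_0)\cdots\tau_2(b_k)
\quad\text{and}\quad
\tau_1(a_1\cdots a_k)\,\tau_2(b_1)\cdots\tau_2(b_{k-1})\tau_2(b_kb_0).
\]
These are the monotone and cyclic monotone rules of \cite{CLS}. Condition (d) of Theorem \ref{thm-main} shows that having such a tracial companion at every projection is equivalent to having a strong model.

The separation of sizes is forced. Suppose that (B) holds and that $T$ has finitely many residuals. For a residual $T'$, Lemma \ref{lem-pattern} puts in $\cC_T$ the projection $E_{T'}$ onto the words with that residual. For an arrow $T'\to T'/i$, the construction in Theorem \ref{thm-trap} gives any number of isometries from the range of $E_{T'}$ into that of $E_{T'/i}$, with orthogonal ranges. In every deterministic strong model, the ratio of the ranks of projections lifting $E_{T'}$ and $E_{T'/i}$ therefore tends to zero.

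We leave two cases open. First, the construction of strong models uses (B) only in Lemma \ref{lem-residual}. Without (B), it bounds the limiting norms by $\sup_w\|\lambda_{T/w}(P)\|$, and we do not decide whether other models attain $\|\lambda_T(P)\|$. Second, the polynomials in Theorem \ref{thm-trap} may involve the units $1_i$. This is no restriction when another entry of $x_i$ is invertible, since $1_i$ is then a norm limit of polynomials in that entry without constant term. We have not studied the smaller algebra that can arise when the units are omitted.

\end{document}
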